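# Bounding False Acceptance in DPCheck without Counting Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

DPCheck tests a program for differential privacy by sampling its executions on one input and searching for noise shifts that reproduce their outputs on a similar input. Its main guarantee, due to Zhang, Roth, Haeberlen, Pierce, and Roth, is that an ill-behaved program survives $d$ sufficiently large tests with probability at most $e^{-d(\theta+\alpha)}$.

We prove this bound in a few lines, with no counting of shift vectors and no union bound. We use only one of the two premises of the original proof, and we show that $(\theta+\alpha)/\delta$ traces per test suffice.

We also show that the theorem has to be understood through these premises. The printed definition of "ill-behaved" is met by no program, and its natural repairs make the theorem false.

## 1 Introduction

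A small error in how a program adds noise can destroy its differential privacy while leaving its outputs looking reasonable. Such errors have occurred repeatedly in published algorithms [Lyu et al. 2017].

Several tools guard against them by relating the noise in two executions. Barthe et al. [2016] do so in a program logic, and Zhang and Kifer [2017] in a type system. Zhang et al. [2020] turn the idea into a tester, DPCheck. Their Theorem 13 bounds the probability that it accepts a faulty program. The proof, the only one we know, rounds the solver's shifts to a grid, models the solver as a doubling search, counts the shift vectors visited, takes a union bound over them, and separates two kinds of inputs.

We show that all of these steps can be dropped. The original proof starts from the premise that a $\delta$ fraction of traces cannot be matched by any shift. Passing a test requires avoiding those traces, which is a single event however many shifts the solver tries. The sample size that paid for the union bound then has enough to spare to supply the factor $e^{-d\alpha}$.

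After fixing definitions in Sections 2 and 3, we make the following contributions:

1. We prove the theorem, with its original sample threshold and bound, from the first of the two premises of the original proof (Section 4).
2. We show by counterexample that the premises cannot be replaced by a failure of random differential privacy, or by a failure of the $(\epsilon,\delta)$ inequality (Section 5).
3. We prove that the latter failure does suffice in place of the first premise if the range of shifts is fixed before testing (Section 5).

Sections 6 and 7 cover related and future work.

## 2 Background

As in Zhang et al. [2020], real values lie on a grid $\omega\mathbb Z$. The instruction $\mathtt{lap}\ c\ w$ returns a grid point $y$ with probability proportional to $e^{-|y-c|/w}$. Since the center $c$ is on the grid, the normalizing constant depends only on the width $w$.

For a program $f$ and similar inputs $(x_1,x_2)$, let $\mu_1$ and $\mu_2$ be the output distributions of $f(x_1)$ and $f(x_2)$.

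**Definition 1.** The program $f$ is *$(\epsilon,\delta)$-differentially private* if every similar pair and every event $E$ satisfy
$$\mu_1(E)\le e^\epsilon\mu_2(E)+\delta. \tag{1}$$

Now fix a distribution $\mathcal I$ on similar pairs. The next notion is due to Hall et al. [2013], and we give it in the form used for DPCheck.

**Definition 2.** The *privacy loss* of an output $r$ is $\ln(\mu_1(r)/\mu_2(r))$. The program $f$ is *$(\epsilon,\delta,\alpha)$-random differentially private* (RDP) if, with probability at least $1-\alpha$ over $\mathcal I$, the outputs with privacy loss in $[-\epsilon,\epsilon]$ have $\mu_1$-mass at least $1-\delta$.

## 3 Testing Differential Privacy

A *trace* of $f(x_1)$ is the sequence $y=(y_1,\dots,y_j)$ of Laplace samples in one run. It determines the centers $c_i$, the widths $w_i$, and the output. Given a *shift vector* $s$, the *dual execution* runs $f(x_2)$ with the samples $y_i+s_i$. We write $c_i'$ for its centers.

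**Definition 3.** A shift vector $s$ *fits* a trace $y$ at budget $\epsilon$ if the dual execution makes the same number of calls with the same widths, returns the same output, and has total cost
$$\sum_i \frac{|c_i+s_i-c_i'|}{w_i}\le\epsilon .$$

One *test* draws a pair from $\mathcal I$, samples independent traces of $f(x_1)$, and groups them into *buckets* by output. It *passes* if, for each bucket, a solver finds one shift vector that fits every trace in the bucket. DPCheck runs independent tests and accepts if all of them pass.

**Definition 4.** A trace is *fatal* if no shift vector available to the solver fits it at the tested budget $\epsilon$.

For example, a trace is fatal if $f(x_2)$ cannot produce its output, or if every shift that reproduces the output costs more than $\epsilon$.

## 4 Asymptotic Privacy Guarantees

We first recall the claim. Let $\delta\in(0,1]$, $\alpha\in[0,1]$, and $\theta>0$. Suppose that $f$ makes at most $k$ Laplace calls per run and has at most $n$ buckets. DPCheck runs at least $d$ tests at budget $\epsilon$, with at least $m$ traces in each.

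In a passing test, let $C_1$ and $C_2$ be the least and greatest shift values found. Zhang et al. require
$$m\ \ge\ \frac1\delta\left(\theta+nk\ln2+nk\ln\frac{C_2-C_1}{\omega}\right). \tag{2}$$
As in their analysis, $C_1$ and $C_2$ are taken on the grid, and the logarithm presupposes $C_1<C_2$. These two numbers are known only after testing, so we make (2) part of the event to be bounded:
$$F=\{\text{all tests pass, and (2) holds for at least one of them}\}.$$
Their Theorem 13 asserts that $\mathbb P[F]\le e^{-d(\theta+\alpha)}$ when $f$ is "$(\epsilon+k\omega,\delta,\alpha)$-ill-behaved."

Their proof (Appendix B of their paper) takes this hypothesis to mean two things, each of which it invokes as an assumption:

- **(P1)** For every pair in the support of $\mathcal I$, a sampled trace is fatal with probability at least $\delta$.
- **(P2)** With probability at least $\alpha$, the pair drawn from $\mathcal I$ is one on which the test is certain to fail.

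Their version of (P1) concerns "bad" traces, which have no dual execution even at budget $\epsilon+k\omega$, and any one of which forces rejection. Such traces are fatal, so our version asks for no more than theirs. We return to the printed definition of "ill-behaved" in Section 5.

**Theorem 5.** *If (P1) holds, then*

1. *DPCheck accepts $f$ with probability at most $(1-\delta)^{dm}$, and*
2. *$\mathbb P[F]\le e^{-d(\theta+\alpha)}$.*

*Proof.* If DPCheck accepts, then each sampled trace is fitted by some shift vector, so none is fatal. Conditioned on the input pairs, the traces are independent. There are at least $dm$ of them, and each is fatal with probability at least $\delta$. Averaging over the pairs gives part 1.

Part 2 is trivial if $F$ is empty. Otherwise, take any outcome in $F$ and a test in it that satisfies (2). This test found at most $nk$ shift values, among them the distinct grid points $C_1$ and $C_2$. Hence $nk\ge2$ and $C_2-C_1\ge\omega$, and (2) gives
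$$\boxed{\ \delta m\ \ge\ \theta+2\ln2\ >\ \theta+1\ \ge\ \theta+\alpha.\ }$$
This inequality contains no random quantities. By part 1,
$$\mathbb P[F]\le(1-\delta)^{dm}\le e^{-d\delta m}\le e^{-d(\theta+\alpha)}.\qquad\square$$

One could instead take $C_1<C_2$ to be the extreme shifts over all tests together, or machine limits fixed in advance. The proof is unchanged if $nk\ge2$. In the remaining case $nk=1$, inequality (2) still gives $\delta m\ge\theta$. Using (P2) as well, each test then passes with probability at most $(1-\alpha)(1-\delta)^m\le e^{-(\theta+\alpha)}$. So the original premises give the original bound under these conventions too.

Part 1 shows that $m\ge(\theta+\alpha)/\delta$ is already enough, for any $n$, $k$, and $\omega$, and whether the solver searches over grid points or rationals. At the double-precision limits considered by Zhang et al., inequality (2) asks for about $(\theta+747nk)/\delta$ traces.

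Part 1 is also tight. Let $f(x)$ draw $y\leftarrow\mathtt{lap}\ 0\ 1$ and return the truth value of "$x=0$ and $y>t$," and test it on the pair $(0,1)$. Traces with $y>t$ are fatal, and the zero shift fits all others. With $\delta=\mathbb P[y>t]$, the probability that $d$ tests of $m$ traces pass is exactly $(1-\delta)^{dm}$.

## 5 Limitations

Like the original proof, Theorem 5 starts from a premise about traces. It would be preferable to assume only something about $\mu_1$ and $\mu_2$. We do not prove such a version of the printed theorem, because the natural candidates are vacuous or false. The proof above does not depend on this section. From here on, shifts range over the grid.

***The Printed Definition.*** Zhang et al. call $f$ $(\epsilon,\delta,\alpha)$-ill-behaved if every triple $(\epsilon,\delta_f,\alpha_f)$ for which $f$ is RDP has $\delta_f>\delta$ and $\alpha_f>\alpha$. But every program is $(\epsilon,0,1)$-RDP. Taken to the letter, the definition covers no program, and their theorem holds vacuously.

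There are two evident repairs. One can consider only triples with $\delta_f,\alpha_f<1$, or one can ask simply that $f$ not be $(\epsilon,\delta,\alpha)$-RDP. A single program refutes the theorem under both.

**Lemma 6.** *Let $\epsilon=1$ and $\omega=2^{-52}$. There are a distribution $\mathcal I$ and a program with $k=1$ and $n=3$ that is not $(\epsilon+k\omega,\delta_f,\alpha_f)$-RDP for any $\delta_f,\alpha_f<1$, yet has $\mathbb P[F]>0.99$ when $\delta=\alpha=1/2$, $\theta=d=1$, and $m=300$.*

The claimed bound here would be $e^{-3/2}<0.23$. Appendix A gives the proof. The program's positive privacy losses exceed $\epsilon$ only slightly, so shifts of cost $\epsilon$ fit nearly all of its traces.

***Shift Ranges Found after Testing.*** Another candidate hypothesis is that every tested pair violates (1). Every fixed choice of shifts then fails on a $\delta$ fraction of traces, although different choices may fail on different traces. This is still insufficient when $C_1$ and $C_2$ are read from the solver's answer.

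**Lemma 7.** *Let $\epsilon=1/2$, $\delta=1/3$, and $\omega=2^{-98}$. There are a program with $n=k=2$, an input pair, and an event $E$ with $\mu_1(E)>e^{\epsilon+k\omega}\mu_2(E)+\delta$, such that testing on this pair with $\theta=1$ and $m=16$ gives $\mathbb P[F]=1$ for every $d\ge1$.*

Appendix B gives the proof.

***Shift Ranges Fixed in Advance.*** If the range is fixed beforehand, a violation of (1) does yield a guarantee. This is a different statement from the printed one, and here we do use the counting argument of Zhang et al. We add the step that connects it to the output distributions.

**Theorem 8.** *Fix grid points $C_1<C_2$, restrict the solver to shifts in $[C_1,C_2]$, and let $m$ satisfy (2). Suppose that $f(x_1)$ makes at most $k$ Laplace calls and has at most $n$ possible outputs, and that $\mu_1(E)\ge e^\epsilon\mu_2(E)+\delta$ for some event $E$. Then a test on $(x_1,x_2)$ passes with probability at most $e^{-\theta}$.*

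*If these hypotheses hold throughout the support of $\mathcal I$, and (P2) holds, then $d$ tests all pass with probability at most $e^{-d(\theta+\alpha)}$.*

Appendix C gives the proof.

## 6 Related Work

***The Original Analysis.*** The tester, the bound, and both premises come from Zhang et al. [2020]. Their proof already observes that one bad trace forces rejection and computes the probability $(1-\delta)^m$. It then multiplies this probability by the number of choices of shifts. Our contribution in Theorem 5 is to see that this factor is unnecessary, and that (2) by itself accounts for the $\alpha$ term.

***Random Testing and Learning.*** Part 1 of Theorem 5 is the classical estimate for missing a fault in independent trials [Duran and Ntafos 1984; Hamlet 1987]. The counting in the original proof and in Theorem 8 is the Occam's razor argument of Blumer et al. [1987]. That argument is designed for candidates that fail on different samples. Under (P1), all candidates fail on a common set.

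***Mechanized Proof Systems.*** The shift-and-cost calculation in Appendix C is standard. It underlies (1) the couplings of Barthe et al. [2016], (2) LightDP [Zhang and Kifer 2017], and (3) the randomness alignments of Ding et al. [2019]. Farina et al. [2021] search symbolically for outputs that only one of two executions can produce, which is one source of fatal traces.

***Testing and Refutation.*** Gilbert and McMillan [2018] give upper and lower bounds for black-box testing of several privacy notions, including random ones. Meiser [2018] discusses the difference between (1) and tail bounds on the privacy loss, which Lemma 6 exploits. Recent tools find violations through supermartingales [Chatterjee et al. 2026] or instrumented replay [Cebere et al. 2026]. These works concern procedures other than DPCheck.

## 7 Future Work

Theorem 5 and Theorem 8 have very different sample requirements, so it would be useful to measure how often real bugs produce fatal traces. The program in Lemma 7 has highly irregular path conditions. It may be possible to remove the fixed range from Theorem 8 for programs whose path conditions involve only a few linear inequalities.

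## A Proof of Lemma 6

Let $\mathcal I$ always return $(0,1)$, and consider
$$f(x):\quad y\leftarrow\mathtt{lap}\ 0\ 1;\quad \text{return } \operatorname{sign}(y)\text{ if } |y|>x(1+2\omega),\text{ and } 0 \text{ otherwise}.$$
Summing geometric series shows that each value of $y$ has probability at most $\tanh(\omega/2)\le\omega/2$, and that $\mathbb P[y>t]=e^{-t}\,\mathbb P[y>0]$ for grid points $t\ge0$.

Both output distributions have support $\{-1,0,1\}$. The outputs $\pm1$ have privacy loss exactly $1+2\omega$. Since $\mu_1(0)\le\omega/2$ and $\mu_2(0)>1-e^{-1}>1/2$, the output $0$ has loss below $\ln\omega<-2$. No output has loss in $[-1-\omega,\,1+\omega]$, which proves the claim about RDP.

Give bucket $r\in\{-1,0,1\}$ the shift $r$. These shifts cost at most $1$ and fit every trace except $\pm\omega$ and $\pm2\omega$. Those four traces have total probability at most $2\omega$, so the test passes with probability at least $1-600\omega$.

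It remains to check (2). A trace in $(0,1]$ forces a positive shift, and a trace in $[-1,0)$ forces a negative one. Each of these intervals has probability $(1-e^{-1})\mathbb P[y>0]>1/4$. If both are sampled and the test passes, then $C_1<C_2$. The budget confines all shifts to $[-1,1]$, so the right side of (2) is at most
$$2\,(1+3\ln2+3\ln2^{53})<227<m.$$
Hence $\mathbb P[F]\ge1-600\omega-2(3/4)^{300}>0.99$. $\square$

## B Proof of Lemma 7

Let $M=64^{16}$, so that $M\omega=1/4$. Let $B$ be the set of integers $z$ for which at least one of the sixteen base-64 digits of $z\bmod M$ is zero. We test the following program on the pair $(0,1)$:
$$f(x):\quad y\leftarrow\mathtt{lap}\ 0\ 1;\quad y'\leftarrow\mathtt{lap}\ (y+x\omega)\ \omega;\quad\text{return }\big(x=0\ \text{ or }\ |y|>10\ \text{ or }\ y/\omega\in B\big).$$
The clause $|y|>10$ lets the returned condition be written with finitely many comparisons.

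Translating $y/\omega$ by less than $M$ changes its probability by a factor of at most $e^{1/4}$. Each residue modulo $M$ therefore has probability at most $e^{1/4}/M$. At most a fraction $16/64$ of the residues lie in $B$, so
$$\mu_2(\mathtt{True})\le e^{1/4}/4+e^{-10}<1/3 .$$
Since $\mu_1(\mathtt{True})=1$ and $e^{\epsilon+2\omega}<2$, the event $E=\{\mathtt{True}\}$ has the required property.

Now take any sixteen traces of $f(0)$, with first samples $z_0\omega,\dots,z_{15}\omega$. They form one bucket. Choose the digits of an integer $u\in[0,M)$, from least significant to most, so that digit $j$ of $(z_j+u)\bmod M$ is zero for each $j$. This is possible because digit $j$ of $u$ can set digit $j$ of the sum to any value without affecting lower digits. Then $z_j+u\in B$ for all $j$.

A shift vector $(s_1,s_2)$ costs $|s_1|+|s_2-s_1-\omega|/\omega$. The vector $(u\omega,(u+1)\omega)$ thus costs less than $1/4$ and fits all sixteen traces, so every test passes.

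Moreover, any grid vector of cost at most $1/2$ has $s_2-s_1=\omega$. Whichever solution the solver returns, $C_2-C_1=\omega$, and the right side of (2) is $3(1+4\ln2)<16$. Hence $F$ always occurs. $\square$

## C Proof of Theorem 8

Fix a *table* that assigns to each possible output $r$ a grid vector $s^r\in[C_1,C_2]^k$. Say that the table fits a trace $y$ with output $r$ if $s^r$ fits $y$. In that case, let $\phi(y)$ be the trace of the dual execution.

The map $\phi$ is injective, since $\phi(y)$ determines the output $r$, and subtracting $s^r$ recovers $y$. Write $p_1$ and $p_2$ for the trace distributions of $f(x_1)$ and $f(x_2)$. The runs $y$ and $\phi(y)$ use the same widths, so their normalizing constants cancel. The triangle inequality then gives
$$\ln\frac{p_1(y)}{p_2(\phi(y))}=\sum_i\frac{|y_i+s^r_i-c_i'|-|y_i-c_i|}{w_i}\le\sum_i\frac{|c_i+s^r_i-c_i'|}{w_i}\le\epsilon .$$
The fitted traces with output in $E$ therefore have total $p_1$-mass at most $e^\epsilon\mu_2(E)\le\mu_1(E)-\delta$. So the table fails to fit a random trace with probability at least $\delta$.

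Put $L=(C_2-C_1)/\omega\ge1$. There are at most $(L+1)^{nk}\le(2L)^{nk}$ tables, and a test passes only if one of them fits all its traces. By a union bound and (2), this has probability at most
$$(2L)^{nk}(1-\delta)^m\le(2L)^{nk}e^{-\delta m}\le e^{-\theta}.$$

For the second claim, (P2) lowers the passing probability of a test on a random pair to at most $(1-\alpha)e^{-\theta}\le e^{-(\theta+\alpha)}$. Independence of the $d$ tests gives the bound. $\square$
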